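# Tight Cost Bounds for Folklore Weisfeiler-Lehman Expressiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many expressive graph neural networks (GNNs) try to approach the $k$-dimensional Folklore Weisfeiler-Lehman test ($k$-FWL) without paying its $n^{k+1}$ cost, usually by exploiting sparsity. Such designs have been analyzed one family at a time. We prove two general results on when a saving is possible. First, every equivariant network that passes messages between vertex tuples and is as expressive as $k$-FWL needs $\Omega((n/\log n)^{k+1})$ messages in a single layer, even on graphs of maximum degree three. This holds for any depth, any tuple length, and any feature-dependent sparsity pattern. The same construction shows that the $O(nm)$ cost of subgraph GNNs is optimal on sparse graphs, up to logarithmic factors. Second, if the vertex color classes have size $n^{o(1)}$, the exact stable $k$-FWL coloring can be computed in total randomized time $n^{k+o(1)}$, for every fixed $k\ge2$. On these graphs this saves almost a factor $n$ over the Immerman–Lander algorithm and almost matches the size of the output.

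## 1. Introduction

The expressiveness of graph neural networks is commonly measured by the Weisfeiler-Lehman hierarchy (Xu et al., 2019; Morris et al., 2019). Its higher levels are expensive. On a graph with $n$ vertices and $m$ edges, a round of $k$-FWL inspects $n^{k+1}$ tuples, however small $m$ is. This has motivated subgraph GNNs and many localized higher-order models (Morris et al., 2020, 2022; Frasca et al., 2022).

Zhang et al. (2023) sorted node-based subgraph GNNs into six classes of Subgraph WL tests (SWL), the weakest being $\mathsf{SWL(VS)}$. They also introduced two localized tests, $\mathsf{LFWL(2)}$ and $\mathsf{SLFWL(2)}$. All eight cost $O(nm)$ per round, and they proved that all eight are strictly weaker than 2-FWL. They asked what this budget can achieve in general, and whether $\mathsf{SLFWL}(k)$ is maximally expressive at cost $O(n^{k-1}m)$. Separations between particular designs cannot answer this, because another design might spend the same budget better. The underlying question is: *what does the expressiveness of $k$-FWL cost, and which property of the input makes it cheaper?*

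**A tight lower bound on sparse graphs.** We introduce *tuple networks*, which may use all previously computed features to decide which tuples send messages. Only the messages are charged. We prove that matching $k$-FWL in this model costs $n^{k+1}$ up to logarithmic factors, already at maximum degree three (Theorem 3.1). In particular, no such architecture of cost $O(n^{k-1}m)$ reaches $k$-FWL, and none is maximally expressive at that cost (Corollary 3.2).

**A faster algorithm for small color classes.** The stable $k$-FWL coloring can be computed in time $O(n^{k+1}\log n)$ (Immerman and Lander, 1990; Immerman and Sengupta, 2019). We reduce this to $n^k\,\mathrm{poly}(s,\log n)$, where $s$ is the size of the largest vertex class left by $(k-1)$-FWL (Theorem 4.1). For bounded $s$, the whole computation costs about as much as one round of a localized test. This case includes the standard hard instances of Cai, Fürer and Immerman (1992).

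**Technical contributions.** The lower bound uses *sliding Fürer graphs*. They have bounded degree, yet every tuple that could locate their twist has a huge automorphism orbit. The algorithm shows that almost all aggregations of $k$-FWL follow linearly from a small set of aggregations, and it finds that set while the colors are still changing.

## 2. Formalizing Sparse Equivariant Networks

**Notations.** Graphs are finite, simple and undirected, and may have vertex colors. We write $\{\!\{\cdot\}\!\}$ for multisets. The *atomic type* of a tuple records its vertex colors, equalities and adjacencies. For a tuple $x$ and an index map $\alpha$, let $x\circ\alpha=(x_{\alpha(1)},x_{\alpha(2)},\dots)$. The tuple $x[y/i]$ is $x$ with its $i$th entry replaced by $y$. Throughout, $k$ is fixed and constant factors may depend on it.

**Folklore WL.** For $k\ge2$, $k$-FWL colors each $x\in V^k$ by its atomic type and iterates

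$$\chi^{(t+1)}(x)=\Big(\chi^{(t)}(x),\ \{\!\{(\chi^{(t)}(x[y/1]),\dots,\chi^{(t)}(x[y/k])):y\in V\}\!\}\Big)\tag{1}$$

until the partition is stable. By 1-FWL we mean color refinement. We use two known characterizations.

**Fact 2.1.** Let $k\ge1$.

- (a) Two $k$-tuples of a graph get the same stable color if and only if they satisfy the same formulas of $\mathsf C^{k+1}$, the first-order logic with counting quantifiers and $k+1$ variables (Cai et al., 1992).
- (b) $k$-FWL distinguishes $G$ and $H$ if and only if some graph $S$ of treewidth at most $k$ has $\hom(S,G)\ne\hom(S,H)$, where $\hom$ counts homomorphisms (Dvořák, 2010; Dell et al., 2018).

**Definition 2.2 (Tuple network).** A tuple network is a finite sequence of layers. Layer $t$ consists of arities $0\le q_t\le r_t$ and an arbitrary function $\phi_t$. On a graph $G$, it computes a feature $h_t(u)$ for each $u\in V^{q_t}$ as follows.

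- The *view* of $x\in V^{r_t}$ consists of its atomic type and the features $h_{t'}(x\circ\alpha)$, indexed by all $t'<t$ and all $\alpha:[q_{t'}]\to[r_t]$.
- The *message* of $x$ is $\phi_t$ applied to its view. If the message is the special symbol $\bot$, then $x$ is *silent*.
- $h_t(u)$ is the multiset of messages of the non-silent tuples whose first $q_t$ entries form $u$.

The *output* is the list of all features of the empty tuple. The *cost* on $G$ is the largest number of non-silent tuples in one layer. An *architecture* specifies one network for each $n$.

The model is deliberately generous. Depth and arities may grow with $n$, features have unlimited precision, and finding the non-silent tuples is free. Features of the empty tuple are visible everywhere, so global statistics can switch layers on and off.

**Example 2.3.** $k$-FWL is an architecture of cost $n^{k+1}$. In $\mathsf{SLFWL(2)}$, a triple $(u,v,w)$ is silent unless $w$ is equal or adjacent to $u$ or $v$, which gives cost $O(nm)$ on connected graphs. The model also contains subgraph GNNs of every order, local $k$-WL, networks on paths, cycles or cliques, and attention sparsified by learned scores.

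The model excludes symmetry-breaking inputs such as node identifiers. It also excludes pooling operations that merge each connected cluster into one new node.

## 3. Sparsity Does Not Lower the Cost

**Theorem 3.1.** For all $k\ge1$ and $\ell\ge1$, there are connected uncolored graphs $G$ and $H$ of maximum degree three, with the same number $n=\Theta(\ell2^\ell)$ of vertices, such that:

- (i) $k$-FWL distinguishes them if $k\ge2$, and $\mathsf{SWL(VS)}$ distinguishes them if $k=1$;
- (ii) every tuple network that distinguishes them has cost at least $2^{(k+1)\ell}=\Omega((n/\log n)^{k+1})$ on one of them.

**Corollary 3.2.** Consider architectures on connected graphs, and let $k\ge2$.

- (a) An architecture at least as expressive as $k$-FWL has cost $\Omega((n/\log n)^{k+1})$ on infinitely many graphs of maximum degree three.
- (b) An architecture at least as expressive as one of the six SWL classes, $\mathsf{LFWL(2)}$ or $\mathsf{SLFWL(2)}$ has cost $\Omega(nm/\log^2n)$ on infinitely many such graphs.
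- (c) Every architecture of cost $O(n^{k-1}m)$ is strictly less expressive than another architecture of cost $O(n^{k-1}m)$.

The tests themselves match (a) and (b) up to logarithmic factors. So on sparse graphs, all eight localized tests have optimal cost $\tilde\Theta(n^2)$, and the step to 2-FWL costs a further factor $\tilde\Theta(n)$.

The proofs are in Appendix A. The idea is that an equivariant network treats all tuples in an orbit alike, so it cannot afford any tuple with a large orbit. In a bounded-degree graph, the stabilizers of adjacent vertices differ only by a bounded factor, which makes it hard to keep all useful orbits large. We attach $\ell$ hidden bits to each vertex of a Fürer graph and exchange these bits one at a time along each edge. Distant locations then have independent symmetries. An affordable tuple occupies at most $k$ short stretches of the graph, and the twist can always escape from them.

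## 4. Small Color Classes Lower the Cost

The graphs of Theorem 3.1 have vertex classes of size $\Omega(n/\log n)$. We now consider small classes, in the ordinary word-RAM model. The *vertex classes* of a test are given by the colors of the diagonal tuples.

**Theorem 4.1.** Fix $k\ge2$. Let $G$ be a vertex-colored graph with $n$ vertices whose $(k-1)$-FWL vertex classes have size at most $s$. There is a randomized algorithm that, with probability $1-O(1/n)$, outputs the stable $k$-FWL partition of $V^k$ within time

$$n^k\cdot s^{O(k^2)}\cdot(\log n)^{O(k)}.$$

For $k=2$, the time is $O(m\log n+n^2s^{O(1)})$.

The output assigns a color to each of $n^k$ tuples, so the exponent is optimal when $s=n^{o(1)}$. The improvement over $n^{k+1}$ remains polynomial for $s\le n^{c/k^2}$, where $c>0$ is an absolute constant. No bound on the degree is needed. Two graphs can be compared in the usual way, by running the algorithm on their disjoint union.

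The proof is in Appendix B. We split (1) into up to $n^{k+1}$ small *rules*, one for each choice of $k+1$ vertex classes. For $k=2$, matrix products are needed only along at most $2n$ pairs of classes. These pairs act as virtual edges, and a fingerprint tells us when another one is needed. For $k\ge3$, the effect of a class on a $k$-tuple factors through a few *leader* classes. Among all classes that share their leaders, a linear basis suffices.

## 5. Discussions with Prior Works

**Regarding the question of Zhang et al. (2023).** Corollary 3.2(a) extends their gap between $\mathsf{SLFWL(2)}$ and 2-FWL to every tuple architecture of cost $O(n^{3-\varepsilon})$, and to all orders. Part (c) answers their maximality question negatively. Their separating examples are Fürer graphs with small color classes, and Theorem 4.1 shows that such graphs pose no cost barrier: full 2-FWL runs on them in near-quadratic time.

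**Regarding time lower bounds.** Unconditional $n^{\Omega(k)}$ time bounds for deciding $k$-FWL equivalence were proved recently (OpenAI, 2026a; *Implicit Parity Systems*, 2026). They concern algorithms that return exactly the verdict of $k$-FWL, and do not constrain a stronger test. Theorem 3.1 restricts the model but applies to all stronger tests. Some restriction is necessary, since isomorphism of graphs of maximum degree three can be decided in time $O(n^3\log n)$ (Galil et al., 1987).

## 6. Related Work

**Expressiveness by counting variables.** Geerts and Reutter (2022) bound an architecture by the number of indices in its tensor expressions, and Zhang et al. (2024) characterize several localized models by homomorphism counts. Our lower bound allows any number of indices and counts only the messages sent.

**Symmetric computation.** Orbit-size arguments underlie lower bounds for choiceless computation (Blass et al., 1999; OpenAI, 2026b) and for symmetric circuits (Anderson and Dawar, 2017). Symmetric circuits have also been used to study invariant networks (*The Cost of Symmetry*, 2026). A circuit has fixed wiring, so its size does not measure savings from input-dependent sparsity. Our parity twist and escape strategy follow Cai et al. (1992) and Fürer (2001). We compare homomorphism counts through linear systems as in Roberson (2022), and the exchange of bits is modeled on the butterfly network.

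**Algorithmic tools.** Lichter et al. (2019) used chains of semisimple algebras to bound the number of WL rounds. We use their chain bound to limit the number of rules. Our fingerprint is the classical Casimir averaging operator, evaluated at random vectors in the manner of Freivalds (1977). The leader lists are a linear-algebraic version of least-element lists (Cohen, 1997), analyzed by the sampling argument of Karger et al. (1995).

## 7. Conclusion

For tuple networks, the expressiveness of $k$-FWL costs $\tilde\Theta(n^{k+1})$ even at maximum degree three. When color classes are small, the exact coloring can be computed in time $n^{k+o(1)}$.

### 7.1. Open directions

**Regarding cluster pooling.** Theorem 3.1 does not cover contraction of connected clusters, as used in Deep WL (Grohe et al., 2021). Contraction can remove the hidden bits from our graphs, so a different construction would be needed.

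**Regarding large color classes.** Theorem 4.1 does not improve the worst case over all graphs. For $k\ge3$, we do not know whether unrestricted algorithms can compute $k$-FWL in time $O(n^{k+1-\varepsilon})$.

# Appendix

Appendix A proves the lower bounds and Appendix B gives the algorithms. They can be read independently.

## A. Proof of Theorems in Section 3

### A.1. Sliding Fürer graphs and their properties

Let $M$ be the multigraph on $[k+1]$ with $k+2$ parallel edges between any two vertices. Let $E$ be its edge set and $E_i$ the set of edges at $i$. Note that $|E_i|=k(k+2)\ge3$.

Take pairwise disjoint ordered sets $W_i$ of size $\ell$, for $i\in[k+1]$, and $D_e$ of size $(k+1)\ell$, for $e\in E$. Their elements are the *window coordinates*. The *track* of an edge $e$ with ends $i<j$ is the concatenated list $W_i,D_e,W_j$.

**Definition A.1 (Base graph).** The vertices of the base graph $B$ are called *locations*. Each location $p$ has a *parity set* $\rho(p)\subseteq E$ and a *window* $\omega(p)$.

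- For each $i$, the *hub* $T_i$ is a tree of maximum degree three whose leaves are indexed by $E_i$. Its locations have $\rho=E_i$ and $\omega=W_i$. Its size depends only on $k$.
- For each edge $e$ with ends $i<j$, a path $P_e$ runs from leaf $e$ of $T_i$ to leaf $e$ of $T_j$. Along it, the sets change in three stages:
  1. The elements of $E_i\setminus\{e\}$ are removed from $\rho$.
  2. The window slides along the track, alternately gaining the next entry and losing its first entry, until it equals $W_j$.
  3. The elements of $E_j\setminus\{e\}$ are inserted into $\rho$.

Each insertion or removal takes one step of the path. Between any two of them there is one *idle* step, which changes nothing.

**Definition A.2 (Sliding Fürer graph).** For $b\in\mathbb F_2^{k+1}$, the vertices of $G_b$ are the pairs $(p,a)$, where $p$ is a location and $a\in\mathbb F_2^{\rho(p)\cup\omega(p)}$, subject to

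$$\sum_{e\in E_i}a_e=b_i\quad\text{whenever }p\in T_i.$$

Vertices $(p,a)$ and $(p',a')$ are adjacent if $p$ and $p'$ are adjacent and $a,a'$ agree on their common coordinates. We set $G=G_0$ and $H=G_{\delta_1}$, where $\delta_i$ is the $i$th unit vector.

**Lemma A.3.** $G$ and $H$ are connected, have maximum degree three, and have the same number $n=\Theta(\ell2^\ell)$ of vertices.

*Proof.* There are $\Theta(\ell)$ locations. Each carries $\Theta(2^\ell)$ vertices, and this number does not depend on $b$. A vertex over a hub has exactly one neighbor over each adjacent location. Any other vertex has one neighbor across its idle step and one or two across its other step. This gives the degree bound, and shows that every walk in $B$ lifts from every starting vertex.

It remains to connect the vertices over one hub $T_i$. Walking along $P_e$ to the other end and back, we can reassign all coordinates except $a_e$, subject to the parity constraint. Since $|E_i|\ge3$, for any two allowed vectors there is a third that agrees with each of them on some coordinate in $E_i$. So two such excursions suffice. ∎

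**Lemma A.4.** Statement (i) of Theorem 3.1 holds.

*Proof.* Choose a root in each hub. Let $S$ be the subdivision of $M$ in which each edge $e$ is as long as the path in $B$ that joins the two roots through $P_e$. Mapping each subdivided edge along that path gives a homomorphism $\psi_0:S\to B$.

Every homomorphism $S\to G_b$ lifts a unique homomorphism $\psi:S\to B$. The lifts of $\psi$ are the solutions of a linear system over $\mathbb F_2$ in which only the right-hand side depends on $b$. For $b=0$ the system is homogeneous. So $\psi$ has at least one lift to $G$, and at least as many lifts to $G$ as to $H$.

In a lift of $\psi_0$, the coordinate $a_e$ is constant along the subdivided edge $e$. Adding the $k+1$ parity constraints gives $\sum_ib_i=0$. Thus $\psi_0$ has no lift to $H$, and $\hom(S,G)>\hom(S,H)$.

For $k\ge2$, the graph $S$ has treewidth at most $k$: use one bag for the branch vertices and bags of size three for the paths. Fact 2.1(b) applies.

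For $k=1$, deleting a branch vertex $o$ from $S$ leaves a tree. The homomorphisms with $o\mapsto u$ correspond to the homomorphisms of this tree that send the neighbors of $o$ into the neighborhood of $u$. Their number is determined by the color refinement histogram of the graph with $u$ marked. Since $\mathsf{SWL(VS)}$ outputs the multiset of these histograms, it determines $\hom(S,\cdot)$. ∎

### A.2. Moving the twist

For a set $U$ of locations, let $\omega(U)=\bigcup_{p\in U}\omega(p)$. Call $U$ *light* if $|\omega(U)|<(k+1)\ell$. Call $i\in[k+1]$ *free* for $U$ if $W_i\cap\omega(U)=\emptyset$. In that case $U$ avoids $T_i$.

**Lemma A.5.** Let $U$ be light.

- (a) Some $i$ is free for $U$.
- (b) If $i\ne j$ are free for $U$, then some edge $e$ between them satisfies $e\notin\rho(p)$ for all $p\in U$.

*Proof.* (a) Link two locations of $U$ if their windows intersect, and call the resulting components *clusters*. Different clusters cover disjoint sets of at least $\ell$ coordinates each. So there are at most $k$ clusters.

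Regard two coordinates as adjacent if they are consecutive on a track. Each cluster covers a connected set of coordinates. A connected set that meets two different sets $W_i$ contains a whole $D_e$, which is impossible since $U$ is light. So each cluster meets at most one $W_i$, and one of the $k+1$ indices is free.

(b) If $e$ joins $i$ and $j$ and $p\in U$ lies on $P_e$, then $\omega(p)\subseteq D_e$. The sets $D_e$ are disjoint, so $U$ meets at most $k$ of these $k+2$ paths. Choose $e$ such that $U$ avoids $P_e$. A location outside $P_e$ with $e\in\rho(p)$ has window $W_i$ or $W_j$, so it is not in $U$ either. ∎

For $\pi\in\mathbb F_2^E$, define $(\partial\pi)_i=\sum_{e\in E_i}\pi_e$. Let $\sigma_\pi$ be the map that keeps the location $p$ and adds $\pi_e$ to $a_e$ for every $e\in\rho(p)$. If $\partial\pi=\delta_1+\delta_i$, then $\sigma_\pi$ is an isomorphism from $G$ to $H$ after the vertices over $T_i$ are deleted from both.

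Call $\pi$ *admissible* for $U$ if $\partial\pi=\delta_1+\delta_i$ for some $i$ that is free for $U$. Such a vector is also admissible for every subset of $U$.

**Lemma A.6.** Let $U\subseteq U'$ be light and let $\pi$ be admissible for $U$. Then there is a $\pi'$, admissible for $U'$, such that $\sigma_{\pi'}=\sigma_\pi$ on all vertices over $U$.

*Proof.* Let $\partial\pi=\delta_1+\delta_i$, and choose $j$ free for $U'$. Then $j$ is also free for $U$. If $j=i$, take $\pi'=\pi$. Otherwise, flip the coordinate $e$ given by Lemma A.5(b) for $U$. ∎

### A.3. Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Only (ii) remains. Suppose a network has cost below $2^{(k+1)\ell}$ on both graphs. For a tuple $x$, let $U(x)$ be its set of locations.

Adding a fixed vector to the window coordinates of all vertices is an automorphism of $G$ and of $H$. Under these automorphisms, the orbit of $x$ has size $2^{|\omega(U(x))|}$. Messages are constant on orbits. Hence, in both graphs and in every layer,

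$$x\text{ is silent whenever }U(x)\text{ is not light.}\tag{2}$$

We prove by induction on $t$ that

$$h_t^G(u)=h_t^H(\sigma_\pi u)\quad\text{whenever }U(u)\text{ is light and }\pi\text{ is admissible for }U(u).\tag{3}$$

Assume (3) for all earlier layers. Group the $r_t$-tuples that extend $u$ in $G$, and those that extend $\sigma_\pi u$ in $H$, by their sequence of locations. Fix one sequence, with underlying set $U'\supseteq U(u)$. If $U'$ is not light, both groups are silent by (2).

Otherwise take $\pi'$ from Lemma A.6. The map $\sigma_{\pi'}$ is a bijection between the two groups and preserves atomic types. For each $x$ in the group, every subtuple has a light location set for which $\pi'$ is admissible. By induction, $x$ and $\sigma_{\pi'}x$ have the same view, and hence the same message. Taking the union over all groups proves (3).

The vector $\pi=0$ is admissible for the empty tuple. So the outputs on $G$ and $H$ agree. ∎

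*Proof of Corollary 3.2.* Part (a) is immediate. Part (b) is the case $k=1$, because $m=\Theta(n)$ and all eight tests are at least as expressive as $\mathsf{SWL(VS)}$ (Zhang et al., 2023, Corollary 4.7 and Theorem 5.2).

For (c), an architecture of cost $O(n^{k-1}m)$ fails on $G,H$ for some $\ell$. Fix this $\ell$ and the corresponding graph $S$. Append a layer that computes degrees. Then append a layer that counts the homomorphisms from $S$ whose image contains only vertices of degree at most three. Since $S$ is fixed and connected, the new layers cost $O(n+m)$. The extended architecture distinguishes $G$ and $H$. ∎

## B. Proof of Theorem 4.1

### B.1. Preliminary

First compute the vertex classes of $(k-1)$-FWL, which we call *fibers*. This takes time $O(n^k\log n)$, and $O((n+m)\log n)$ for $k=2$. There are at most $n$ fibers, each of size at most $s$.

A *box* of arity $j\in[k]$ is a tuple $X=(F_1,\dots,F_j)$ of fibers, identified with their product. A *state* assigns a partition to every box. Let $L(X)\subseteq\mathbb Q^X$ be the space of functions that are constant on the parts of $X$. It is closed under pointwise products. The initial state partitions each box by atomic type. There are two kinds of rules.

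- **Substitution rule $(X,\alpha)$.** For every $f\in L(X\circ\alpha)$, the function $x\mapsto f(x\circ\alpha)$ lies in $L(X)$. Here $\alpha$ is an index map of length at most $k$.
- **Summation rule $(X,Y)$**, for a fiber $Y$. Let $g(x,y)$ be a product of functions from the spaces $L$, each applied to at most $k$ of the variables $x_1,\dots,x_j,y$. Then $x\mapsto\sum_{y\in Y}g(x,y)$ lies in $L(X)$.

*Firing* a rule refines the partition of $X$ by the values of all functions that the rule currently requires. For a summation rule, list the parts containing the subtuples of $(x,y)$ of length at most $k$, and sort the tuples $x$ by the multiset of these lists over $y$. A firing takes time $s^{O(k)}$.

**Lemma B.1.** If a sequence of firings reaches a state that satisfies all rules, then its partition of $V^k$ is the stable $k$-FWL partition.

*Proof.* Fibers and atomic types are definable in $\mathsf C^{k+1}$ on $G$. A firing substitutes variables or counts over one further variable, so all parts remain definable. By Fact 2.1(a), the final partition is no finer than that of $k$-FWL. Conversely, it refines atomic types, and the summation rules of arity $k$ imply that (1) does not refine it. So it refines every round of $k$-FWL. ∎

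Each rule reads $O(1)$ boxes, and each box changes fewer than $s^k$ times. With a work list, we fire a rule only when it is new or when one of its boxes has changed. Therefore

$$\text{maintaining a growing set of }N\text{ rules takes total time }N\cdot s^{O(k)}.\tag{4}$$

The *base rules* are the substitution rules and the summation rules whose box has arity less than $k$. There are $O(n^k)$ of them. It remains to avoid most summation rules of arity $k$.

We view $L(F,F')$ as a space of matrices, extended by zero to $V\times V$, and set $\mathcal W=\bigoplus_{F,F'}L(F,F')$. A product of spaces means the span of the products. The space $\mathcal W$ contains the diagonal projection $1_F$ of each fiber. It is closed under transposition whenever the base rules hold.

### B.2. The case $k=2$

Given the base rules, the rule $((F,Y),F')$ says that $L(F,F')L(F',Y)\subseteq L(F,Y)$. Call a box $(F,F')$ *good* if, for every fiber $Y$,

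$$L(F,F')L(F',Y)\subseteq L(F,Y)\quad\text{and}\quad L(F',F)L(F,Y)\subseteq L(F',Y).\tag{5}$$

The algorithm keeps a set of *generator* boxes, initially empty, and repeats two steps.

1. Fire rules until the base rules hold and every generator is good.
2. Take a non-generator box of arity two that has not been tested in its current form. If it is not good, make it a generator. If there is no such box, stop.

All choices follow a fixed deterministic order.

**Lemma B.2.** The final state satisfies all rules, and there are at most $2n$ generators.

*Proof.* Consider fibers $F,F',Y$. If $(F,F')$ or $(F',Y)$ is a generator, then (5) or its transpose gives $L(F,F')L(F',Y)\subseteq L(F,Y)$. Otherwise both boxes passed their last tests. At the later of these tests, both already had their final partitions. The inclusion held then, and $L(F,Y)$ has only grown since.

For the count, consider the state after Step 1. Let $\mathcal A$ be the complex algebra generated by all $1_F$ and by the spaces $L(F,F')$ and $L(F',F)$ of the generators. It is closed under conjugate transposition, hence semisimple. Left multiplication by $\mathcal A$ preserves the complex span of $\mathcal W$. So if a box is not good, its space is not contained in $\mathcal A$, and making it a generator strictly enlarges $\mathcal A$.

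We recall why such a chain is short (Lichter et al., 2019). If $\mathcal A\cong\bigoplus_aM_{d_a}(\mathbb C)$, put $\Phi(\mathcal A)=\sum_a(2d_a-1)$. Then $1\le\Phi<2n$. Let $\mathcal A\subseteq\mathcal A'\cong\bigoplus_bM_{d'_b}(\mathbb C)$ have inclusion multiplicities $\mu_{ab}$, so that $d'_b=\sum_a\mu_{ab}d_a$. The matrix $\mu$ has no zero row or column. Hence

$$\Phi(\mathcal A')=\sum_{a,b}\mu_{ab}(2d_a-1)+\sum_b\Big(\sum_a\mu_{ab}-1\Big)\ge\Phi(\mathcal A).$$

Equality forces $\mu$ to be a permutation matrix, and then $\mathcal A=\mathcal A'$. ∎

Thus only $O(n^2)$ rules are maintained. We must still test (5) without visiting every $Y$. Let $g,h$ be vectors of indeterminates indexed by $V$, and let $B_c$ be the indicator matrix of a part $c$. Define the $F\times F$ matrix

$$U_F=\sum_Y\ \sum_{c\text{ a part of }(F,Y)}\frac{(B_cg)(B_ch)^{\mathsf T}}{|c|}.$$

**Lemma B.3.** Suppose the base rules hold. Then $(F,F')$ is good if and only if $BU_{F'}=U_FB$ for the indicator $B$ of every part of $(F,F')$. The same holds with the identities read modulo a prime $p>s^3$.

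*Proof.* Let $\mathsf E$ be the orthogonal projection onto $\mathcal W$, which averages over parts. Write $g_Y,h_Y$ for the restrictions to $Y$. For $v\in\mathbb Q^F$,

$$U_Fv=\sum_Y\mathsf E(vh_Y^{\mathsf T})\,g_Y.$$

Different fibers use different indeterminates. So the identity is equivalent to

$$B\,\mathsf E(N)=\mathsf E(BN)\quad\text{for all }Y\text{ and all }N\in\mathbb Q^{F'\times Y}.$$

This says that $B$ maps $L(F',Y)$ into $L(F,Y)$ and maps $L(F',Y)^\perp$ into $L(F,Y)^\perp$. The second condition is equivalent to $B^{\mathsf T}L(F,Y)\subseteq L(F',Y)$. Together, over all $B$, these conditions are (5).

Each coefficient of $BU_{F'}-U_FB$ is an entry of $B\mathsf E(N)-\mathsf E(BN)$ for a matrix unit $N$. It has the form $a/|c|-a'/|c'|$, with integers $0\le a,a'\le s$ and $|c|,|c'|\le s^2$. If it is nonzero, it stays nonzero modulo $p$. ∎

Choose a prime $p\in[n^4,2n^4]$ and uniformly random $g,h\in\mathbb F_p^V$. Maintaining the evaluated matrices $U_F$ takes time $s^{O(1)}$ per change of a box, and each test takes time $s^{O(1)}$.

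The run with exact tests does not depend on $g,h$. It performs at most $2n^2$ tests, because there are at most $n^2$ boxes of arity two and at most $n^2$ changes to them. A nonzero quadratic polynomial vanishes at a random point with probability at most $2/p$. So the randomized run equals the exact run with probability at least $1-4/n^2$. With (4) and Lemmas B.1 and B.2, this proves the case $k=2$.

### B.3. The case $k\ge3$

Matrix products are now base rules. So $\mathcal W$ is an algebra whenever the base rules hold. We maintain three kinds of lists, all of which only grow.

**Anchors.** A *face* is a box $Z$ of arity $k-1$. View $L(Z,Y)$ as a space of matrices with rows $Z$ and columns $Y$. Let $\mathrm{Col}(Z,Y)\subseteq\mathbb Q^Z$ be the span of all their columns. We use the same notation when $Z$ is a single fiber. Each face has a list $N(Z)$ of *anchors*, with the requirement

$$\mathrm{Col}(Z,Y)\subseteq\sum_{W\in N(Z)}\mathrm{Col}(Z,W)\quad\text{for every fiber }Y.\tag{6}$$

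We check (6) initially and whenever the box $(Z,Y)$ changes, and append $Y$ if it fails. The right side never shrinks, and each addition raises its dimension. So $|N(Z)|\le s^{k-1}$.

The *anchor rules* are the summation rules on the $k+1$ fibers $(Z,W,Y)$, taken in any order, for all faces $Z$, all $W\in N(Z)$ and all $Y$. There are $O(n^ks^{k-1})$ of them. A state is *settled* if the base rules, the anchor rules and (6) hold.

**Lemma B.4.** In a settled state, $L(Z,Y)=\sum_{W\in N(Z)}L(Z,W)L(W,Y)$.

*Proof.* The inclusion $\supseteq$ follows from the anchor rules that sum over $W$.

For the converse, let $C\in L(Z,Y)$. List the indicators $D_j\in L(Z,W_j)$ of all parts of all boxes $(Z,W)$ with $W\in N(Z)$, and put them side by side in a matrix $D$. By (6),

$$C=D\,(D^{\mathsf T}D)^+D^{\mathsf T}C.$$

The pseudoinverse here is a rational polynomial in $D^{\mathsf T}D$. An anchor rule sums out the first variable of $Z$, and base rules sum out the others. Hence $D_j^{\mathsf T}C\in L(W_j,Y)$ and $D_j^{\mathsf T}D_{j'}\in L(W_j,W_{j'})$. Since $\mathcal W$ is an algebra, the $j$th block of $(D^{\mathsf T}D)^+D^{\mathsf T}C$ lies in $L(W_j,Y)$. ∎

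**Leaders.** Give the fibers independent uniform *priorities* in $[0,1]$. The algorithm uses only the resulting random order. Each fiber $Y$ receives a stream of pairs $(P,v)$. Initially, and whenever the box $(Y,P)$ has changed, we feed it all columns $v$ of the indicators of the parts of that box.

A pair $(P,v)$ is *accepted* if $v$ is outside the span of the previously accepted vectors whose priority is at most that of $P$. The list $\Lambda(Y)$ of *leaders* consists of the fibers with an accepted vector. Each leader has at most $s$ accepted vectors.

Below any priority threshold, the accepted vectors span all vectors fed so far. So, once the stream is up to date, $P\in\Lambda(Y)$ whenever $\mathrm{Col}(Y,P)$ is not contained in the sum of the spaces $\mathrm{Col}(Y,P')$ over fibers $P'$ of smaller priority.

**Lemma B.5.** In a settled state with up-to-date streams,

$$L(W,Y)=\sum_{P\in\Lambda(W)\cap\Lambda(Y)}L(W,P)L(P,Y).$$

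*Proof.* Only $\subseteq$ needs proof. The rational algebra $\mathcal W$ is closed under transposition, hence semisimple. Its primitive central idempotents sum to the identity. So it suffices to treat $zL(W,Y)\ne0$ for one such idempotent $z$. Then $z1_W\neq0$ and $z1_Y\ne0$.

Let $P$ be the fiber of smallest priority with $z1_P\ne0$. Since $z\mathcal W$ is simple, it equals $\mathcal W\,z1_P\,\mathcal W$. Therefore $zL(W,Y)\subseteq L(W,P)L(P,Y)$.

Simplicity also gives $zL(Y,P)=(z1_Y)\mathcal W(z1_P)\ne0$, whereas $zL(Y,P')=0$ for every $P'$ of smaller priority. So $z$ annihilates all earlier spaces $\mathrm{Col}(Y,P')$ but not $\mathrm{Col}(Y,P)$. Thus $P\in\Lambda(Y)$. The same argument gives $P\in\Lambda(W)$. ∎

**Lemma B.6.** If the streams do not depend on the priorities, then with probability $1-O(1/n)$ all lists $\Lambda(Y)$ have size $O((s+\log n)\log n)$.

*Proof.* Fix $Y$ and $u=2^{-i}$, where $1\le i\le\lceil\log_2n\rceil$. Scan the stream of $Y$, keeping the span $S$ of the vectors of priority below $u$. Reveal the priority of a fiber only when one of its vectors first lies outside $S$. Vectors of unrevealed fibers do not affect $S$. So each revealed priority is uniform and independent of the past.

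Revealing a priority below $u$ raises $\dim S$, which happens at most $s$ times. Every leader with priority in $[u,2u)$ is revealed. A revealed priority below $2u$ is below $u$ with probability $1/2$. So the number of such leaders is dominated by the number of fair coin tosses needed for $s+1$ heads. This is $O(s+\log n)$ with probability at least $1-n^{-3}$.

With the same probability, only $O(\log n)$ fibers have priority below $1/n$. A union bound over $Y$ and $i$ finishes the proof. ∎

**Representatives.** A *key* is a tuple $\mathbf P=(P_1,\dots,P_k)$ of fibers. Let $\mathrm{Star}(\mathbf P,Y)$ be the span of the tensors

$$(p_1,\dots,p_k)\mapsto\sum_{y\in Y}\prod_{i=1}^kg_i(p_i,y),\qquad g_i\in L(P_i,Y).$$

Each key has a list $R(\mathbf P)$ of *representatives*, with the requirement

$$\mathrm{Star}(\mathbf P,Y)\subseteq\sum_{Y'\in R(\mathbf P)}\mathrm{Star}(\mathbf P,Y')\quad\text{whenever }\mathbf P\in\Lambda(Y)^k.\tag{7}$$

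We check (7) when the pair $(\mathbf P,Y)$ first qualifies and whenever a box $(P_i,Y)$ has changed. We append $Y$ if it fails. As for anchors, a dimension count gives $|R(\mathbf P)|\le s^k$.

Let $X$ have arity $k$, and let $Z_i$ be the face obtained by deleting its $i$th fiber. The box $X$ *subscribes* to $\mathbf P$ if, for every $i$, there is a $W_i\in N(Z_i)$ with $P_i\in\Lambda(W_i)$. The rule $(X,Y')$ is *selected* if $Y'\in R(\mathbf P)$ for a key to which $X$ subscribes.

**Lemma B.7.** Consider a settled state with up-to-date lists. Firing all selected rules simultaneously has the same effect as firing all summation rules of arity $k$ simultaneously.

*Proof.* In a rule $(X,Y)$, the factors without $y$ already lie in $L(X)$, and every factor with $y$ omits some $x_i$. Write $x_{-i}$ for $x$ without its $i$th entry. The rule therefore refines $X$ by the functions

$$T(x)=\sum_{y\in Y}\prod_{i=1}^kf_i(x_{-i},y),\qquad f_i\in L(Z_i,Y).\tag{8}$$

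It suffices to show that $T$ is a linear combination of functions of this form that come from selected rules.

By Lemmas B.4 and B.5 and multilinearity, we may assume that $f_i=C_ig_i$, where

$$C_i\in L(Z_i,W_i)L(W_i,P_i),\quad g_i\in L(P_i,Y),\quad W_i\in N(Z_i),\quad P_i\in\Lambda(W_i)\cap\Lambda(Y).$$

Then $X$ subscribes to $\mathbf P=(P_1,\dots,P_k)$, and

$$T(x)=\sum_{p\in P_1\times\dots\times P_k}\tau(p)\prod_{i=1}^kC_i(x_{-i},p_i)\quad\text{for some }\tau\in\mathrm{Star}(\mathbf P,Y).$$

By (7), $\tau$ is a linear combination of tensors $\sum_{y'\in Y'}\prod_ig_i'(p_i,y')$, with $Y'\in R(\mathbf P)$ and $g'_i\in L(P_i,Y')$. Substituting one of them for $\tau$ gives

$$\sum_{y'\in Y'}\prod_{i=1}^k(C_ig'_i)(x_{-i},y').$$

By Lemma B.4, $C_ig_i'\in L(Z_i,W_i)L(W_i,Y')\subseteq L(Z_i,Y')$. So this is a function of the form (8) for the selected rule $(X,Y')$. ∎

**The algorithm.** Repeat the following steps until Step 3 changes nothing.

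1. Fire base and anchor rules, and extend the anchor lists, until the state is settled.
2. Update the leaders, representatives and subscriptions.
3. Evaluate on the current state every selected rule that is new, or one of whose boxes has changed since its last evaluation. Then apply all resulting refinements.

Step 1 and the feeding of the streams follow a fixed deterministic order. In particular, the boxes changed in Step 3 are sorted before they are passed on, and parts are listed by their least elements.

**Correctness.** Selected rules skipped in Step 3 would change nothing. By Lemma B.7, Step 3 therefore has the effect of firing all summation rules of arity $k$. At termination all rules hold, and Lemma B.1 applies.

**Running time.** The effect of Step 3 does not depend on the priorities, and Step 1 does not use them. By induction, the sequence of states, and hence every stream, is independent of the priorities. By Lemma B.6, with probability $1-O(1/n)$ all leader lists have size at most $\lambda=O((s+\log n)\log n)$.

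Each box then subscribes to at most $(s^{k-1}\lambda)^k$ keys. So there are at most $n^ks^{k^2}\lambda^k$ selected rules, counted with multiplicity. Storing subscribers and representatives with each key lets us enumerate these rules as the lists grow.

Condition (6) is checked $n^ks^{O(k)}$ times. The streams have total length $n^2s^{O(1)}$, and (7) is checked $n\lambda^ks^{O(1)}$ times. Each check or acceptance test is linear algebra on at most $\lambda s^{O(k)}$ integer vectors, of length at most $s^k$ and with entries at most $s$. Sorting adds a logarithmic factor.

Together with (4), the total time is $n^k\,s^{O(k^2)}(\log n)^{O(k)}$. This completes the proof of Theorem 4.1. ∎
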